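# Riemannian Denoising Diffusion on Level Sets That Cross Themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian denoising diffusion probabilistic models move on a level set by a Gaussian tangent step followed by Newton's method. The algorithm runs unchanged when the level set crosses itself, as happens for linkages and separatrices, but its theory requires a Jacobian of full rank. We determine the continuous-time limit at normal crossings, in every dimension and codimension. The solver survives in the limit: the chain converges to a diffusion that changes sheet at an explicit rate per unit of local time. For hypersurfaces, this rate depends on the crossing angle and on the curvature of the sheet being left. In higher codimension, it also depends on how the constraints are written. As a result, the uniform prior can be wrong. Even when the prior is right, training still learns the score, but the score need not reproduce the data. We prove that a small random offset of Newton's initial guess restores consistency at oblique crossings.

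## 1. Introduction

Diffusion models on manifolds [4] usually rely on geodesics or heat kernels. The Riemannian denoising diffusion probabilistic models (RDDPMs) of Liu, Zhang, Schütte and Li [14] need only a function $\xi$ whose zero set is the manifold. Each step moves in the tangent space and returns to the zero set by Newton's method. When $\nabla\xi$ has full rank, the solver plays no role in the small-step limit, and the training loss converges to score matching.

Many constraint sets violate the rank condition. Configuration spaces of bar-joint mechanisms have branches that meet [15]. The conformation space of cyclooctane has been identified as a sphere and a Klein bottle intersecting in two circles [16]. The energy level of a double well through its saddle is a figure eight. Such crossings have codimension one in the level set, so a diffusion cannot avoid them.

Convergence of projection schemes is proved in [3, 20], and that of general retraction-based walks in [17]. Recent work gives polynomial error bounds for Riemannian diffusion models [18] and alternatives to projection [9]. To our knowledge, none of these results covers crossings. Metropolized samplers [11, 12, 19] treat multiple solutions of the constraint equation by checking the reverse move, a step that RDDPMs do not contain.

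The closest limit theorems concern the snapping out Brownian motion of Lejay [10], which jumps across a membrane at a rate proportional to local time. It was obtained from lattice walks in [5] and, in higher dimensions, in [6]. In those works the small crossing probability is prescribed as part of the model.

In this work, we ask what an RDDPM does at a crossing. With steps of size $\sigma$, the proposal lies at distance about $\sigma^2$ from its own sheet. Newton's method can select the other sheet only in a window of that width around the crossing. But the chain makes $\sigma^{-2}$ steps, so it meets this window a number of times of order one. Our results are as follows.

- We identify the limiting process and compute its switching rate from the basins of Newton's method (Theorem 4.1). On two obliquely crossing spheres, its equilibrium weights the spheres by enclosed volume instead of area.
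- We show that the loss does not detect the switching. The reverse chain cannot match the forward paths for any network, and accurate scores can give inaccurate samples even with the exact prior (Theorem 4.3).
- We give a modification that uses only first derivatives, leaves the limit on regular level sets unchanged, and makes the model consistent at oblique crossings (Theorem 4.4).

## 2. Background

### 2.1. Level sets with normal crossings.

Let $\xi:\mathbb R^n\to\mathbb R^m$ be smooth, with $d=n-m\ge1$, and let $\mathcal M=\{\xi=0\}$ be compact and connected. Let $\Sigma\neq\emptyset$ be the set of points of $\mathcal M$ where $\nabla\xi\in\mathbb R^{n\times m}$ has rank less than $m$. We assume that near each point of $\Sigma$ there are smooth coordinates $w_1,\dots,w_n$ and a smooth invertible matrix function $R$ such that
$$\xi=R\,(w_1w_2,\;w_3,\dots,w_{m+1})^\top. \tag{2.1}$$

Two smooth sheets then cross along $\Sigma$. Separating them gives a closed manifold $\widehat{\mathcal M}$ immersed in $\mathbb R^n$, possibly disconnected. The preimage of $\Sigma$ is a hypersurface $\Gamma\subset\widehat{\mathcal M}$, and we identify $\widehat{\mathcal M}\setminus\Gamma$ with $\mathcal M\setminus\Sigma$. Each $x\in\Gamma$ has a twin $x^*$ on the other sheet, and we write $\phi^*(x)=\phi(x^*)$. Unmarked integrals are over $\widehat{\mathcal M}$. Integrals over $\Gamma$ use its surface measure, which is counting measure if $d=1$. Note that $\int_\Gamma\phi^*=\int_\Gamma\phi$.

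The tangent space $T_x$, the normal space $N_x$, the projection $P(x)$ onto $T_x$ and the second fundamental form $\mathrm{II}_x$ are smooth on $\widehat{\mathcal M}$. Let $\rho(x)$ be the distance from $x$ to $\Gamma$. For $x$ near $\Gamma$, let $\bar x$ be the closest point of $\Gamma$. Let $\mathbf n(x)$ be a measurable choice of unit vector in $N_x$ minimizing $|\nabla\xi(x)^\top\mathbf n|$.

At $x\in\Gamma$, the kernel of $\nabla\xi(x)^\top$ is $T_x+T_{x^*}=T_x\oplus\mathbb R\mathbf n$. Choose unit vectors $e\in T_x$ and $e^*\in T_{x^*}$ orthogonal to $\Gamma$, with signs such that
$$e^*=e\cos\vartheta+\mathbf n\sin\vartheta,\qquad 0<\vartheta\le\pi/2 .$$
Let $\eta\in\mathbb R^m$ span the kernel of $\nabla\xi(x)$, and let $Q$ be the Hessian of $\eta\cdot\xi$ at $x$. By (2.1), the restriction of $Q$ to $T_x+T_{x^*}$ is a nonzero multiple of $dw_1dw_2$. We can therefore scale $\eta$ so that
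$$Q(e,e)=0,\qquad Q(e,\mathbf n)=1,\qquad Q(\mathbf n,\mathbf n)=-2\cot\vartheta. \tag{2.2}$$
The last identity follows from $Q(e^*,e^*)=0$.

### 2.2. Riemannian denoising diffusion probabilistic models.

We use a constant noise schedule, with $h=T/N$, $\sigma=\sqrt h$ and $t_k=kh$. An RDDPM consists of two chains of the form described in Section 3.1. The forward chain starts from the data density $q_0$ and has a drift $b$. The reverse chain starts from a prior and has the drift $P(s-b)(\cdot,T-t)$, where $s:\mathbb R^n\times[0,T]\to\mathbb R^n$ is a network [14, Algorithm 2]. For $b=0$, the prior is uniform and the loss is
$$\mathrm{Loss}^{(N)}(s)=\frac1{2h}\sum_{k=0}^{N-1}\mathbb E\Big|P(x^{(k+1)})\big(x^{(k)}-x^{(k+1)}-h\,s(x^{(k+1)},t_{k+1})\big)\Big|^2, \tag{2.3}$$
where the expectation is over the forward chain.

## 3. Method

### 3.1. Projection scheme.

Fix a smooth drift $f:\widehat{\mathcal M}\times[0,T]\to\mathbb R^n$ and a number $\Lambda\ge0$. From $x=x^{(k)}\notin\Sigma$, draw independent standard Gaussians $v\in T_x$ and $\zeta\in\mathbb R$, and set
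$$x'=x+\sigma v+\sigma^2\big(f(x,t_k)+\Lambda\zeta\,\mathbf n(x)\big). \tag{3.1}$$
Apply Newton's method to $\xi(x'+\nabla\xi(x)c)=0$, starting at $c=0$, and let $x^{(k+1)}$ be the limit of $x'+\nabla\xi(x)c$. If the iteration breaks down, does not converge, or converges to a point of $\Sigma$, we count a failure and draw again. As in the theory of [14], the equation is solved exactly.

The scheme of [14] is the case $\Lambda=0$. The additional term is our proposed modification. Since $\mathbf n(x)\in N_x$, it changes only the initial guess, and the set of solutions stays the same.

### 3.2. Switching rate.

To leading order, $x'$ is displaced from its own sheet by $\sigma^2\nu$, where
$$\nu=(I-P(x))f(x,t)+\Lambda\zeta\,\mathbf n(x)-\tfrac12\mathrm{II}_x(v,v).$$
For $x\in\Gamma$, define
$$W_x(\nu)=\Big|\,|Q(\nu,\mathbf n)|-\sqrt{\big(Q(\nu,\mathbf n)^2-2Q(\nu,\nu)Q(\mathbf n,\mathbf n)\big)_+}\,\Big|,\qquad \lambda(x,t)=\mathbb E\,W_x(\nu). \tag{3.2}$$
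These functions are continuous and do not depend on the choices of sign. Lemma A.1 shows that $\sigma^2W_x(\nu)$ is asymptotically the length of the window in which Newton's method changes sheet. For a hypersurface with $\Lambda=0$, (2.2) gives
$$\lambda=\cot\vartheta\;\mathbb E\big|\mathrm{II}_x(v,v)-2(I-P)f\big|. \tag{3.3}$$

### 3.3. Limiting process.

Let $\widehat X$ be the diffusion on $\widehat{\mathcal M}$ with generator $\frac12\Delta+Pf\cdot\nabla$, and let
$$\ell_t=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_0^t\mathbf 1\{\rho(\widehat X_\tau)<\epsilon\}\,d\tau$$
be its local time on $\Gamma$. Run $\widehat X$ until $\int\lambda(\widehat X_\tau,\tau)\,d\ell_\tau$ exceeds an independent exponential variable of mean one. Then move to the twin point and start afresh. This piecing-together construction, of the kind used in [10], defines the *switching diffusion* $X$. It makes finitely many switches, because $\lambda$ is bounded and $\mathbb E\ell_\delta\to0$ as $\delta\to0$, uniformly in the starting point and time.

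Its density $p_t$ satisfies, for all $\phi\in H^1(\widehat{\mathcal M})$,
$$\langle\partial_tp,\phi\rangle=\int\big(pf-\tfrac12\nabla p\big)\cdot\nabla\phi+\int_\Gamma\lambda p\,(\phi^*-\phi); \tag{3.4}$$
see Lemma B.1.

## 4. Theoretical results

**Theorem 4.1.** *Suppose that $x^{(0)}\in\mathcal M\setminus\Sigma$ converges in law to $X_0$ in $\widehat{\mathcal M}$. As $N\to\infty$, the process $(x^{(\lfloor t/h\rfloor)})_{t\le T}$ converges in law, in the Skorokhod space $D([0,T],\widehat{\mathcal M})$, to the switching diffusion with rate (3.2). The probability that the solver ever fails tends to zero.*

The same limit therefore holds if failed trajectories are discarded. Setting $p$ locally constant in (3.4) gives the following corollary.

**Corollary 4.2.** *Let $f=0$. A density $\pi$ that is constant on each component of $\widehat{\mathcal M}$ is invariant for $X$ if and only if*
$$\lambda\pi=(\lambda\pi)^*\quad\text{on }\Gamma. \tag{4.1}$$
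*In particular, for a hypersurface with $\Lambda=0$, the uniform prior is invariant if and only if $\mathbb E|\mathrm{II}(v,v)|$ agrees on the two sheets wherever they are not orthogonal.*

We now turn to the generative model. For the rest of this section, $b=0$, the density $q_0$ is continuous and positive on $\widehat{\mathcal M}$, and $p_t$ is the density of the forward limit. For smooth $s$, put
$$\mathcal E(s)=\frac12\int_0^T\!\!\int p_t\,|Ps-\nabla\log p_t|^2\,dt .$$
Theorem 4.1 also applies to the reverse chain. Its drift is tangent, so its switching rate is that of the forward chain. We denote the density of the reverse limit after time $T-t$ by $\tilde p_t$, so that $\tilde p_0$ is the generated density.

**Theorem 4.3.**

*(i) For every $\Lambda$ and every smooth $s$,*
$$\lim_{N\to\infty}\big(\mathrm{Loss}^{(N)}(s)-\mathrm{Loss}^{(N)}(0)\big)=\mathcal E(s)-\mathcal E(0),\qquad\text{and}\qquad\inf_s\mathcal E(s)=0 .$$

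*(ii) Let $\Lambda=0$ and $\lambda\not\equiv0$. Let $\mathbb Q^{(N)}$ and $\mathbb P_s^{(N)}$ be the laws of $(x^{(0)},\dots,x^{(N)})$ under the forward and reverse chains. Then*
$$\liminf_{N\to\infty}\ \inf\ d_{\mathrm{TV}}\big(\mathbb Q^{(N)},\mathbb P^{(N)}_s\big)\ \ge\ \mathbb P(X\text{ switches before }T)>0,$$
*where the infimum is over all priors and all measurable $s$. For large $N$, the relative entropy $H(\mathbb Q^{(N)}\,|\,\mathbb P_s^{(N)})$ is infinite for all of them.*

*(iii) Suppose in addition that (4.1) holds for some positive, locally constant density $\pi$. Then there exist $q_0$ and $c>0$ such that, with the exact prior $p_T$, every smooth $s$ satisfies*
$$\mathcal E(s)+\|\tilde p_0-q_0\|_{L^1}\ge c .$$

Thus the score-matching limit of [14, Section 4] persists up to a constant, while the accompanying limit for relative entropy fails. The reason is that the true time reversal switches at rate $(\lambda p)^*/p$, whereas the reverse chain switches at rate $\lambda$.

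A large offset makes the switching fast and nearly symmetric, which removes this defect.

**Theorem 4.4.** *Suppose that the sheets are nowhere orthogonal. Use the same $\Lambda$ in both chains, and the uniform prior. There are $\mu_1>0$, depending only on $\mathcal M$, and a function $\varepsilon(\Lambda)\to0$ as $\Lambda\to\infty$, independent of $s$, such that every smooth $s$ satisfies*
$$H(q_0\,|\,\tilde p_0)\le\mathcal E(s)+e^{-2\mu_1T}\Big(|\mathcal M|\int q_0^2-1\Big)+\varepsilon(\Lambda).$$

Here $N\to\infty$ is taken before $\Lambda\to\infty$. Theorem 4.1 is proved in Appendix A, and Theorems 4.3 and 4.4 in Appendix B.

## 5. Examples

We evaluate the rate for the original scheme, with $\Lambda=0$ and $f=0$.

### 5.1. Two spheres.

Let $\xi=(|x-c_1|^2-R_1^2)(|x-c_2|^2-R_2^2)$ on $\mathbb R^{d+1}$, where the spheres cross obliquely. By (3.3), the rate of leaving sphere $i$ is $d\cot\vartheta/R_i$. Condition (4.1) holds for the density proportional to $R_i$ on sphere $i$. The equilibrium masses are therefore proportional to $R_i^{d+1}$, whereas the areas are proportional to $R_i^d$. For radii $1$ and $2$ in $\mathbb R^3$, the small sphere receives mass $1/9$ instead of $1/5$.

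### 5.2. A conserved Hamiltonian level through a saddle.

Let
$$\xi=\tfrac12x_2^2-\tfrac{\alpha^2}2x_1^2+\tfrac\beta3x_1^3+x_1^4,\qquad\alpha>0 .$$
The zero set is a figure eight, and $\widehat{\mathcal M}$ is a single circle. Near the origin the branches are $x_2=\pm\big(\alpha x_1-\frac{\beta}{3\alpha}x_1^2+O(x_1^3)\big)$. On both of them,
$$\lambda=\frac{|\beta|\,|1-\alpha^2|}{3\alpha^2(1+\alpha^2)^{3/2}}.$$
The uniform prior is invariant. Nevertheless, Theorem 4.3(iii) shows that the model is inconsistent whenever $\beta\ne0$ and $\alpha\ne1$.

### 5.3. One set with different equations.

On $\mathbb R^3$, let
$$\xi=\big(x_2(x_1-x_2)+\beta(|x|^2-1)^2,\ \ |x|^2-1\big).$$
For every $\beta$, the zero set is the same pair of great circles. At the poles, $\nu=\frac12|v|^2x$, so that $Q(\nu,\mathbf n)=0$, $Q(\nu,\nu)=2\beta|v|^4$ and $Q(\mathbf n,\mathbf n)=-2$. Hence $\lambda=\sqrt{8\beta_+}$. Every rate in $[0,\infty)$ arises from some way of writing these constraints.

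## 6. Conclusion

At a normal crossing, the basins of Newton's method determine a coefficient of the continuous-time limit of an RDDPM. This coefficient can bias the prior and the generated samples without appearing in the training loss. Randomizing the initial guess corrects the bias at oblique crossings. We have not treated cusps, tangential contacts, or solvers stopped at a fixed tolerance.

## Appendix A. Proof of the continuous-time limit

Constants $c,C$ do not depend on $N$, and $\sigma$ is small. Put $z=(v,\zeta)$, $L=\log(1/\sigma)$ and $a=\rho(x)/\sigma$. Fix $\epsilon_0$ such that $\{\rho<4\epsilon_0\}$ is a tubular neighbourhood of $\Gamma$. Summands involving $\bar x$ are set to zero where $\rho\ge\epsilon_0$.

For $|z|\le L$, the local sheet through $x$ meets $x'+N_x$ in exactly one point $\hat y$. Writing this sheet as a graph over $T_x$ gives
$$\hat y=\exp_x(\sigma v+\sigma^2Pf)+O(\sigma^3L^3),\qquad x'-\hat y=\sigma^2\nu+O(\sigma^3L^3). \tag{A.1}$$
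We classify a step by its first draw.

- It is *regular* if $|z|\le L$ and Newton's method converges to $\hat y\notin\Gamma$.
- It is a *switch* if $|z|\le L$ and Newton's method converges to a point $y\in\mathcal M\setminus\Sigma$ with $0<|y-\hat y|\le\sigma$. Such a point lies on the other sheet, within $C\sigma L$ of $\bar x^*$.
- It is *exceptional* otherwise.

With $\gamma$ the standard normal density, define for $x\in\Gamma$
$$\kappa(x,t,a)=\gamma(a)\,\mathbb E\big[W_x(\nu)\,\big|\,v\cdot e=a\big].$$
This function is continuous, has Gaussian decay in $a$, and satisfies $\int_{\mathbb R}\kappa\,da=\lambda$. It is even in $a$, because $\nu$ is even in $v$.

**Proof of Theorem 4.1.** We use the three lemmas at the end of this section. Start the chain at points and times that converge. Let $\hat x^{(k)}$ be the chain in which each step is conditioned to be regular. Let $\varepsilon_k$ be the probability that an unconditioned step from $\hat x^{(k)}$ is not regular. Up to its first non-regular step, the true chain has the law of $\hat x$ stopped when
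$$A^N_t=-\sum_{t_k<t}\log(1-\varepsilon_k)$$
exceeds an independent exponential variable.

Lemma A.2 and the occupation bound (A.5) show that $A^N$ differs from the sum in (A.6) by a quantity whose supremum tends to zero in $L^1$. Indeed, Lemma A.2(ii) applies where $a\le K$, and the remaining terms have expected sum at most $C\sum_{j\ge K-1}e^{-j^2/8}+o(1)$. The same argument shows that the probability that the first non-regular step is exceptional tends to zero.

By Lemma A.3, $(\hat x,A^N)$ converges in law to $(\widehat X,A)$, where $A=\int\lambda\,d\ell$. The function $A$ is continuous and nondecreasing. Almost surely, the exponential variable is neither $A_T$ nor one of the countably many levels at which $A$ is flat. Hence the first non-regular time, the path before it, and the position after it converge jointly to the corresponding objects for $X$.

This holds for every convergent sequence of starting points and times. By the Markov property it extends to any fixed number of switches. Since $X$ makes finitely many switches, at distinct times, the theorem follows.

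We record one more consequence. By compactness, the probability that the first non-regular step is exceptional tends to zero uniformly in the starting data. Likewise, there is $\delta>0$ such that, for large $N$, a non-regular step occurs within time $\delta$ with probability at most $1/2$, uniformly. The Markov property then gives
$$\mathbb E\,\#\{\text{non-regular steps}\}\le C,\qquad \mathbb E\,\#\{\text{exceptional steps}\}\to0. \tag{A.2}$$
∎

Newton's method is invariant under affine changes of the unknown and constant invertible linear changes of the equations. The solver is therefore Newton's method for
$$F(\omega)=\xi(\hat y+\omega),\qquad\omega\in N_x,$$
started at $\omega_0=x'-\hat y$.

**Lemma A.1.** *Let $x,\hat y\in\widehat{\mathcal M}$ be sufficiently close.*

*(i) If $\hat y\notin\Gamma$ and $|\omega_0|\le c\rho(\hat y)$, the iterates converge to $0$.*

*(ii) Let $x_0\in\Gamma$ and $\nu\in N_{x_0}$. There is a set $S\subset\mathbb R$ of measure $W_{x_0}(\nu)$ such that the following holds for all but finitely many $r$. Suppose that $\sigma\to0$, $x\to x_0$, $\hat y\to x_0$ and $\omega_0/\sigma^2\to\nu$, and that the signed distance of $\hat y$ from $\Gamma$ in the direction $e$ is $\sigma^2(r+o(1))$. Then, for small $\sigma$, the iterates converge to $0$ if $r\notin S$. If $r\in S$, they converge to a nonzero root $\omega=O(\sigma^2)$ with $\hat y+\omega\notin\Sigma$.*

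**Proof.** (i) By (2.1), the smallest singular value of $\nabla\xi(\hat y)$ is at least $c\rho(\hat y)$. Since $N_x$ is close to $N_{\hat y}$, we get $\|DF(\omega)^{-1}\|\le C/\rho(\hat y)$ for $|\omega|\le c\rho(\hat y)$. After decreasing $c$, the next iterate has norm at most $C|\omega|^2/\rho(\hat y)\le|\omega|/2$.

(ii) Take $\eta$ at the point of $\Gamma$ closest to $\hat y$. Both $\eta\cdot\xi$ and its gradient vanish there. Divide $\eta\cdot F(\sigma^2\omega)$ by $\sigma^4$, and divide the component of $F(\sigma^2\omega)$ orthogonal to $\eta$ by $\sigma^2$. In convergent frames, Taylor's formula shows that the rescaled system converges in $C^2_{\mathrm{loc}}$ to
$$rQ(e,\omega)+\tfrac12Q(\omega,\omega)=0,\qquad\nabla\xi(x_0)^\top\omega=0,\qquad\omega\in N_{x_0}. \tag{A.3}$$

Write $A=Q(\nu,\nu)$, $B=Q(\nu,\mathbf n)$ and $D=Q(\mathbf n,\mathbf n)$. Exclude the zeros of $r(r+B)\big(r(r+B)+AD/2\big)$. The first Newton step for (A.3) solves the linear equations exactly, so it ends at a point $u_1\mathbf n$. Linearizing the first equation at $\nu$ gives
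$$u_1=\frac{A}{2(r+B)} .$$
All later iterates lie on $\mathbb R\mathbf n$, and they are the Newton iterates for the scalar polynomial $ru+Du^2/2$.

If $D=0$, the next iterate is $0$. If $D\ne0$, the iterates converge to the root on the same side of the vertex as $u_1$. They therefore converge to the nonzero root exactly when $r+Du_1$ and $r$ have opposite signs. This defines
$$S=\Big\{r:\ \frac{r(r+B)+AD/2}{r(r+B)}<0\Big\}.$$
Equivalently, $(2r+B)^2$ lies strictly between $B^2$ and $B^2-2AD$. This set has measure $W_{x_0}(\nu)$.

The roots of (A.3) are nondegenerate. Finitely many iterates depend continuously on the system, and a nondegenerate root has a ball of attraction that is stable under $C^2$ perturbations. The conclusion thus passes to $F$. The resulting root is nondegenerate, so it does not correspond to a point of $\Sigma$. ∎

**Lemma A.2.**

*(i) $\mathbb E\big[(1+|z|)\,\mathbf 1\{\text{the step is not regular}\}\big]\le C\sigma e^{-a^2/8}+C\sigma^4$.*

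*(ii) Uniformly in $(x,t)$ with $a$ bounded,*
$$\mathbb P(\text{switch})=\sigma\kappa(\bar x,t,a)+o(\sigma),\qquad\mathbb P(\text{exceptional})=o(\sigma).$$

**Proof.** The event $|z|>L$ contributes less than any power of $\sigma$. On its complement, (A.1) and Lemma A.1(i) show that a non-regular step requires $\rho(\hat y)\le C\sigma^2(1+|z|^2)$. In particular $\rho(x)\le C\sigma L$.

Give $\rho$ a local sign, positive at $x$. Put $v_1=v\cdot\nabla\rho(x)$, let $z'$ denote the other components of $z$, and let $r=\rho(\hat y)/\sigma^2$. Then
$$r=\frac{a+v_1}{\sigma}+O(1+|z|^2),\qquad\frac{\partial r}{\partial v_1}=\frac{1+O(\sigma L)}{\sigma}. \tag{A.4}$$
A non-regular step thus requires $|a+v_1|\le1$ and $|r|\le C(1+a^2+|z'|^2)$. Changing variables from $v_1$ to $r$ proves (i).

For (ii), it suffices to consider sequences along which $x$, $t$, $a$, $\mathbf n(x)$ and the frames converge. For fixed $(r,z')$ we have $v_1+a\to0$. By Lemma A.1(ii), for almost every $(r,z')$ the step is eventually a switch if $r\in S$, and eventually regular otherwise. The bound on $|r|$ permits dominated convergence. Integrating first in $r$ gives the claim. ∎

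The last lemma adapts to the conditioned chain a classical approximation of local time; see [8] for discretely observed diffusions. The use of a martingale to bound occupation times also appears in [1, 6].

**Lemma A.3.** *Start $\hat x$ at points and times that converge, and put $a_k=\rho(\hat x^{(k)})/\sigma$. For $0\le j\le\epsilon_0/\sigma$,*
$$\sigma\,\mathbb E\sum_k\mathbf 1\{j\le a_k\le j+1\}\le C. \tag{A.5}$$
*Moreover, with $\bar x_k$ the point of $\Gamma$ closest to $\hat x^{(k)}$,*
$$\Big(\hat x^{(\lfloor t/h\rfloor)},\ \sigma\sum_{t_k<t}\kappa(\bar x_k,t_k,a_k)\Big)\Longrightarrow\Big(\widehat X_t,\ \int^t\lambda\,d\ell\Big) \tag{A.6}$$
*as processes, in the uniform topology.*

**Proof.** By Lemma A.2(i), conditioning on a regular step, instead of on $|z|\le L$, changes the mean increment of a function by at most
$$CK\sigma^2(e^{-a^2/8}+\sigma^3), \tag{A.7}$$
where $K$ is its Lipschitz constant within distance $C\sigma L$ of $x$.

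*Occupation bound.* Let $\chi$ be smooth, with $\chi(u)=u$ for $u\le\epsilon_0$ and $\chi$ constant for $u\ge2\epsilon_0$. The function $u\mapsto(|u|-j\sigma)_+$ is convex and has a kink at $j\sigma$. By the expansion of the signed distance in (A.4) and by (A.7), the bounded function $\chi((\rho-j\sigma)_+)$ has mean increment at least
$$c\sigma\mathbf 1\{j\le a\le j+1\}-C\sigma^2 .$$
Summing over $k$ gives (A.5).

*Convergence of the path.* By (A.1) and (A.7), a smooth function $\phi$ has mean increment
$$h\big(\tfrac12\Delta\phi+f\cdot\nabla\phi\big)+O\big(\sigma^3L^3+\sigma^2e^{-a^2/8}\big).$$
Its increments are $O(\sigma L)$ and have conditional mean and variance $O(h)$. The paths are therefore tight, with continuous limits. By (A.5), the errors have expected sum $o(1)$. Every limit point thus solves the well-posed martingale problem of $\widehat X$ [7, Chapter 4].

*Reduction of the additive functional.* Put $\|\kappa\|_*=\sum_{j\ge0}\sup_{j\le|a|\le j+1}|\kappa|$, with the supremum also over $(x,t)$. Both functionals in (A.6) are linear in $\kappa$, and their expected suprema are at most $C\|\kappa\|_*$. By density, we may assume $\kappa=g(x,t)\psi(a)$, with $g$ smooth and $\psi$ smooth, even and compactly supported.

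Let $G$ denote convolution with $\gamma$, and put $\bar\psi=\int_{\mathbb R}\psi$. The function $(G-I)|\cdot|$ has integral one, so $\psi_1=\psi-\bar\psi(G-I)|\cdot|$ has integral zero. Hence $\|G^i\psi_1\|_*\le C\|G^{i-1}\psi_1\|_{L^1}\to0$ as $i\to\infty$. Replacing $\psi$ by $\psi-G^i\psi_1$, we may assume that
$$\psi=(G-I)\big(\bar\psi|\cdot|+\Psi\big),\qquad\Psi=-\sum_{l<i}G^l\psi_1 .$$
Here $\Psi$ is even and Lipschitz, and $\Psi,\Psi'$ have Gaussian decay.

*Convergence of the additive functional.* Let $\delta_\epsilon$ be an even mollifier supported in $[-\epsilon,\epsilon]$, with $\epsilon<\epsilon_0/4$, and set
$$\Phi(x,t)=g(\bar x,t)\Big[\sigma\Psi(\rho/\sigma)+\bar\psi\big(\rho-(|\cdot|*\delta_\epsilon)(\rho)\big)\Big],$$
cut off smoothly between $\rho=\epsilon_0/2$ and $\rho=\epsilon_0$. For $\sigma\le\epsilon$ we have $|\Phi|\le C\epsilon$, and $\Phi$ is Lipschitz uniformly in $\sigma$ and $\epsilon$. On $\{\rho\ge\epsilon\}$, both $\Phi$ and its Lipschitz constant are smaller than any power of $\sigma$.

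By (A.4) and (A.7), the mean increment of $\Phi$ is
$$g\big(\sigma\psi(a)-h\bar\psi\,\delta_\epsilon(\rho)\big)+O(h)\mathbf 1\{\rho<2\epsilon\}+o(h).$$
Its conditional variance is $O(h)\mathbf 1\{\rho<2\epsilon\}+o(h)$. The constants in $O(h)$ do not depend on $\epsilon$. By (A.5), the expected time spent in $\{\rho<2\epsilon\}$ is at most $C\epsilon$. Doob's inequality now yields
$$\limsup_{N\to\infty}\ \mathbb E\sup_t\Big|\sum_{t_k<t}g(\bar x_k,t_k)\big(\sigma\psi(a_k)-h\bar\psi\,\delta_\epsilon(\sigma a_k)\big)\Big|\le C\sqrt\epsilon .$$
For fixed $\epsilon$, the sum involving $\delta_\epsilon$ converges jointly with the path to $\bar\psi\int g\,\delta_\epsilon(\rho(\widehat X))\,d\tau$. As $\epsilon\to0$, this tends to $\bar\psi\int g\,d\ell$, which proves (A.6). ∎

## Appendix B. Proofs for the generative model

The analytic facts used below are collected in Lemma B.1 at the end of this section.

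**Proof of Theorem 4.3.** Write $Y=Ps$.

(i) A step $x\to y$ contributes $Y(y)\cdot(y-x)+\frac h2|Y(y)|^2$ to the difference of the losses. Replace $y$ by $\hat y$, setting $\hat y=x$ when $|z|>L$. This changes the contribution by $O(\sigma L)$ at a switch and by $O(1)$ at an exceptional step. By (A.2), the total expected change tends to zero.

After the replacement, the conditional mean of the contribution is $h(\operatorname{div}Y+\frac12|Y|^2)(x,t_k)+o(h)$, uniformly in $x$. By Theorem 4.1, the sum converges to
$$\int_0^T\!\!\int p\big(\operatorname{div}Y+\tfrac12|Y|^2\big)\,dt=\mathcal E(s)-\mathcal E(0).$$
Smooth tangent fields vanishing near $\Gamma$ are of the form $Ps$ and are dense in $L^2$. Hence $\inf\mathcal E=0$.

(ii) A reverse step from $y$ to $x$ must have the proposal $y+P(y)(x-y)$, whatever the network. Call a step $x\to y$ *reversible* if Newton's method along $N_y$ converges to $x$ from this proposal. This is the reverse projection check of [19]. Every $\mathbb P_s^{(N)}$ is concentrated on paths whose steps are all reversible.

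We show that the first non-regular forward step is a reversible switch with probability $o(1)$. In the proof of Lemma A.2(ii), suppose that $a\to a_0>0$ and $r\in S$. Then $\cos\vartheta>0$, since $S$ is empty otherwise, and $y$ is within $O(\sigma^2)$ of $\Sigma$. The reverse proposal lies within $O(\sigma^2)$ of the sheet of $y$, at distance $\sigma a_0\cos\vartheta+o(\sigma)$ from $\Sigma$. By Lemma A.1(i), the solver stays on that sheet and does not reach $x$. A reversible switch therefore has probability $o(\sigma)$, uniformly for $a\in[\delta,1/\delta]$.

We sum along the conditioned chain using (A.5). The range $a>1/\delta$ is controlled by Lemma A.2(i). For the range $a<\delta$, (A.4) gives $\mathbb P(a_{k+1}<\delta\mid\hat x^{(k)})\le C\delta e^{-a_k^2/8}$, so that
$$\sigma\,\mathbb E\sum_k\mathbf 1\{a_k<\delta\}\le C\delta+\sigma .$$
Letting $N\to\infty$ and then $\delta\to0$ proves the claim.

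Consequently, the lower limit of the probability that some forward step is not reversible is at least $\mathbb P(X\text{ switches before }T)$. This is positive, because the expected number of switches is $\int_0^T\!\int_\Gamma\lambda p\,dt>0$. Both assertions follow.

(iii) Define the symmetric forms
$$\mathcal J(\phi,\psi)=\frac12\int_\Gamma\lambda\pi(\phi^*-\phi)(\psi^*-\psi),\qquad\mathcal A(\phi,\psi)=\frac12\int\pi\nabla\phi\cdot\nabla\psi+\mathcal J(\phi,\psi).$$
By (4.1), $\mathcal J(\phi,\psi)=-\int_\Gamma\lambda\pi\phi(\psi^*-\psi)$. The eigenfunctions of $\mathcal A$ in $L^2(\pi)$ span a dense subspace of $H^1$, and they are continuous by elliptic regularity. Since $\mathcal J\ne0$, one of them satisfies $\mathcal J(\phi,\phi)>0$. Its eigenvalue $\mu$ is positive, so $\int\pi\phi=0$. For small $\epsilon>0$, take
$$q_0=\pi(1+\epsilon\phi),\qquad\text{so that}\qquad p_t=\pi(1+\epsilon e^{-\mu t}\phi).$$
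If the assertion were false, then for each such $\epsilon$ there would be an $s$ with $\mathcal E(s)+\|\tilde p_0-q_0\|_{L^1}\le\epsilon^4$. In particular, $Y=O(\epsilon)$ in $L^2(\widehat{\mathcal M}\times[0,T])$.

Let $u_t(x)$ be the expected final value of $\phi$ for the reverse limit started at $x$ with time $t$ remaining. Then $u_0=\phi$, $|u|\le\|\phi\|_\infty$, and
$$\langle\partial_tu,\psi\rangle=\int\big(\psi\,Y\cdot\nabla u-\tfrac12\nabla u\cdot\nabla\psi\big)+\int_\Gamma\lambda(u^*-u)\psi. \tag{B.1}$$
Testing with $\psi=\pi u$ bounds $u$ in $L^2(0,T;H^1)$, uniformly in $\epsilon$. Hence $Y\cdot\nabla u\to0$ in $L^1$ as $\epsilon\to0$. Testing with $\pi$ times each eigenfunction then shows that $u$ converges weakly in $L^2(0,T;H^1)$ to $e^{-\mu t}\phi$.

Differentiating $\int u_tp_t$ by means of (3.4) and (B.1), we obtain
$$\int\phi\,(\tilde p_0-q_0)=\int_0^T\!\!\int p\,(Y-\nabla\log p)\cdot\nabla u\,dt+2\int_0^T\!\!\int_\Gamma\lambda p\,(u^*-u)\,dt .$$
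The first term on the right is $O(\epsilon^2)$ by the Cauchy–Schwarz inequality. The second equals $-2\epsilon\int_0^Te^{-\mu t}\mathcal J(\phi,u_t)\,dt$. Therefore
$$\frac1\epsilon\int\phi\,(\tilde p_0-q_0)\longrightarrow-\frac{1-e^{-2\mu T}}{\mu}\,\mathcal J(\phi,\phi)<0 .$$
This contradicts $\|\tilde p_0-q_0\|_{L^1}\le\epsilon^4$. ∎

**Proof of Theorem 4.4.** *Entropy inequality.* We first carry out the usual relative entropy calculation (see [2] for general Markov models), keeping the terms on $\Gamma$. Put $u=\tilde p/p$, $j=\lambda p$ and $w=u/u^*$. The equations for $p$ and $\tilde p$ give
$$\frac d{dt}H(p_t\,|\,\tilde p_t)=\int p\Big[(\nabla\log p-Ps)\cdot\nabla\log u+\tfrac12|\nabla\log u|^2\Big]+\int_\Gamma j\,(\log w+w-1).$$
The first integral is at least $-\frac12\int p|Ps-\nabla\log p|^2$. Since $w^*=1/w$, the second equals $\int_\Gamma(jw-j-j^*\log w)$. Minimizing pointwise over $w>0$ bounds it below by $-\int_\Gamma j\log(j/j^*)$. Thus
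$$H(q_0\,|\,\tilde p_0)\le\mathcal E(s)+H(p_T\,|\,\tilde p_T)+\mathcal I,\qquad\mathcal I=\frac12\int_0^T\!\!\int_\Gamma(j-j^*)\log\frac j{j^*}\,dt. \tag{B.2}$$
The last two terms do not depend on $s$.

*The rate for large $\Lambda$.* By assumption, $Q(\mathbf n,\mathbf n)$ is bounded away from zero. If $\Lambda|\zeta|\ge K|v|^2$ with $K$ large, the positive part in (3.2) vanishes and $W=|Q(\nu,\mathbf n)|$. Averaging over the sign of $\zeta$ then gives exactly $2\Lambda|\zeta|\cot\vartheta$. Given $v$, the complementary event has probability $O(|v|^2/\Lambda)$, and on it both quantities are $O(|v|^2)$. Hence
$$\lambda=\bar\lambda+O(1/\Lambda),\qquad\bar\lambda=\bar\lambda^*=2\Lambda\,\mathbb E|\zeta|\cot\vartheta. \tag{B.3}$$

*Uniform bounds.* Let $\varrho:\widehat{\mathcal M}\to[0,\frac12]$ be smooth off $\Gamma$ and equal to $\rho$ near $\Gamma$. Then $\frac12\Delta\varrho$ is the surface measure of $\Gamma$ plus a bounded function. Once $|\lambda-\lambda^*|\le1$, the functions $ce^{-Kt}(1+\varrho)$ and $Ce^{Kt}(1-\varrho)$ are a subsolution and a supersolution of (3.4), for a constant $K$ independent of $\Lambda$. It follows that $c\le p\le C$ uniformly for large $\Lambda$.

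*The limit $\Lambda\to\infty$.* Testing (3.4) with $p$ and using (B.3), we get
$$\|p_T\|_2^2+\int_0^T\|\nabla p\|_2^2\,dt+\int_0^T\!\!\int_\Gamma\bar\lambda\,(p-p^*)^2\,dt=\|q_0\|_2^2+O(1/\Lambda). \tag{B.4}$$
Every weak limit point $p^\infty$ in $L^2(0,T;H^1)$ therefore takes values in $V=\{\phi\in H^1:\phi=\phi^*\text{ on }\Gamma\}$. For test functions in $V$, the last term of (3.4) vanishes. Thus $p^\infty$ is the heat flow of the form $\frac12\int|\nabla\phi|^2$ on $V$, started at $q_0$, and $p_T\to p_T^\infty$ weakly in $L^2$.

This flow satisfies $\|p_T^\infty\|_2^2+\int_0^T\|\nabla p^\infty\|_2^2\,dt=\|q_0\|_2^2$. Comparing with (B.4) and using lower semicontinuity, we find that $\|p_T\|_2\to\|p^\infty_T\|_2$ and that the third term of (B.4) tends to zero. Since $j\ge c\Lambda$,
$$\mathcal I\le\frac C\Lambda\int_0^T\!\!\int_\Gamma(j-j^*)^2\,dt\le C\int_0^T\!\!\int_\Gamma\bar\lambda\,(p-p^*)^2\,dt+O(\Lambda^{-3})\longrightarrow0 .$$

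Finally, $\mathcal M$ is connected, so the form on $V$ has a spectral gap $\mu_1>0$. As $\tilde p_T$ is uniform,
$$H(p_T\,|\,\tilde p_T)\le|\mathcal M|\,\|p_T\|_2^2-1\le e^{-2\mu_1T}\big(|\mathcal M|\,\|q_0\|_2^2-1\big)+o(1).$$
Substituting into (B.2) completes the proof. ∎

**Lemma B.1.** *If $X_0$ has a continuous positive density, then $X_t$ has a density that is continuous and positive on $\widehat{\mathcal M}\times[0,T]$. It is the unique solution of (3.4) in $L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, and (3.4) obeys the comparison principle. For continuous $\phi$, the function $\mathbb E[\phi(X_T)\mid X_t=x]$ solves the adjoint equation in the same class.*

**Proof.** Let $k(\tau,x;t,y)$ be the transition density of $\widehat X$, and put
$$\mathcal Kg(y,t)=\int_0^t\!\!\int_\Gamma g(x,\tau)\,k(\tau,x;t,y)\,dx\,d\tau .$$
Gaussian upper bounds give $\int_\Gamma k\,dx\le C(t-\tau)^{-1/2}$. The expected local time of $\widehat X$ has density $k$ on $\Gamma\times[0,T]$. By the Feynman–Kac formula, the density $p^{(i)}$ of paths with exactly $i$ switches satisfies
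$$p^{(0)}=\hat p-\mathcal K(\lambda p^{(0)}),\qquad p^{(i)}=\mathcal K\big((\lambda p^{(i-1)})^*\big)-\mathcal K(\lambda p^{(i)}),$$
where $\hat p$ is the density of $\widehat X$. These functions are nonnegative and continuous. Also $p^{(0)}>0$, because bridges have finite local time.

Iterating the bound on $\mathcal K$ shows that $p=\sum_ip^{(i)}$ converges uniformly, and $p=\hat p+\mathcal K((\lambda p)^*-\lambda p)$. This is Duhamel's formula for (3.4), with a source bounded in $H^{-1}$.

The trace inequality $\int_\Gamma\phi^2\le\epsilon\|\nabla\phi\|_2^2+C_\epsilon\|\phi\|_2^2$ shows that the form in (3.4) is bounded on $H^1$ and satisfies Gårding's inequality. Lions' theorem [13, Chapter 3] therefore gives existence and uniqueness in the stated class, both for (3.4) and for its adjoint. Testing with negative parts and applying Gronwall's inequality gives comparison. Pairing the adjoint solution with forward solutions from arbitrary initial times and densities identifies it with the conditional expectation. ∎

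## References

[1] Arroyave, Barros and Pimenta, work on boundary random walks on the half-line, as cited in [6, reference 2].

[2] J. Benton, Y. Shi, V. De Bortoli, G. Deligiannidis and A. Doucet, *From denoising diffusions to denoising Markov models*, J. R. Stat. Soc. B 86 (2024).

[3] G. Ciccotti, T. Lelièvre and E. Vanden-Eijnden, *Projection of diffusions on submanifolds: application to mean force computation*, Comm. Pure Appl. Math. 61 (2008).

[4] V. De Bortoli, E. Mathieu, M. Hutchinson, J. Thornton, Y. W. Teh and A. Doucet, *Riemannian score-based generative modelling*, NeurIPS (2022).

[5] D. Erhard, T. Franco and D. S. da Silva, *The slow bond random walk and the snapping out Brownian motion*, arXiv:1905.08084.

[6] D. Erhard, T. Franco, E. Pimenta and D. Schmid, *A functional CLT for a random walk in the presence of a semipermeable membrane*, arXiv:2612.21324.

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

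[8] J. Jacod, *Rates of convergence to the local time of a diffusion*, Ann. Inst. H. Poincaré Probab. Statist. 34 (1998).

[9] K. Jeon, M. Muehlebach and M. Tao, *Efficient diffusion models under nonconvex equality and inequality constraints via landing*, arXiv:2604.17838.

[10] A. Lejay, *The snapping out Brownian motion*, Ann. Appl. Probab. 26 (2016).

[11] T. Lelièvre, M. Rousset and G. Stoltz, *Hybrid Monte Carlo methods for sampling probability measures on submanifolds*, arXiv:1807.02356.

[12] T. Lelièvre, G. Stoltz and W. Zhang, *Multiple projection MCMC algorithms on submanifolds*, arXiv:2003.09402.

[13] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications I*, Springer, 1972.

[14] Z. Liu, W. Zhang, C. Schütte and T. Li, *Riemannian denoising diffusion probabilistic models*, arXiv:2505.04338.

[15] M. Mannattil, J. M. Schwarz and C. D. Santangelo, *Thermal fluctuations of singular bar-joint mechanisms*, arXiv:2112.04279.

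[16] S. Martin, A. Thompson, E. A. Coutsias and J.-P. Watson, *Topology of cyclo-octane energy landscape*, J. Chem. Phys. 132 (2010).

[17] S. Schwarz, M. Herrmann, A. Sturm and M. Wardetzky, *Efficient random walks on Riemannian manifolds*, arXiv:2202.00959.

[18] X. Xu, Z. Zhang, Y. Nakahira, G. Qu and Y. Chi, *Polynomial convergence of Riemannian diffusion models*, arXiv:2601.02499.

[19] E. Zappa, M. Holmes-Cerfon and J. Goodman, *Monte Carlo on manifolds: sampling densities and integrating functions*, Comm. Pure Appl. Math. 71 (2018).

[20] W. Zhang, *Ergodic SDEs on submanifolds and related numerical sampling schemes*, ESAIM Math. Model. Numer. Anal. 54 (2020).
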